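# Lower Bounds for Exception-Tolerant Abduction from Few Rounds of Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In Juba's model of abduction from random examples, the elimination algorithm finds a $k$-DNF explanation whose error is $O(n^k)$ times that of the best one. Juba asked for a smaller factor and named $n^{k/3}$ as a target. We prove unconditional lower bounds on this factor for algorithms that, like elimination, need only statistical queries. The algorithm may ask polynomially many queries of inverse-polynomial tolerance in a fixed number $t$ of rounds. It may use unlimited computation and output any function of the attributes.

Up to polylogarithmic factors, one round forces a factor of $n^k$, so elimination is optimal among one-round algorithms. Two rounds force $n^{2k/5}$, so the target needs at least three. In general, $t$ rounds force $n^{k\gamma_t}$, where $\gamma_t=1/(2(3/2)^t-2)$. The main tool is a scheme that shares many secret bits at once, recovers each by a disjunction, and concentrates its failures on a single rare event. We also give algorithms whose exponent approaches $k/3$ as $t$ grows. For $t\ge 2$ the upper and lower bounds do not meet.

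## 1 Introduction

To *abduce* is to propose a condition that would account for an observation. A physician who sees a rash might propose that the patient has started a certain drug and spent time in the sun. Juba (2016) formulated this as a learning problem. Given random examples over $n$ attributes and a condition $c$, we seek an explanation $h$ that holds reasonably often and for which the *error* $\Pr[\neg c\mid h]$ is small.

Explanations usually have exceptions: some patients take the drug, sit in the sun, and develop no rash. Juba showed that if some $k$-DNF has error $\epsilon$, then a simple elimination algorithm finds one with error $O(n^k\epsilon)$. We call the ratio of the two errors the *blow-up*. He posed the problem of reducing it, for instance to the $n^{k/3}$ suggested by the agnostic learning algorithm of Awasthi, Blum, and Sheffet (2010).

Progress since then has been mostly algorithmic. Zhang, Mathew, and Juba (2017) obtained roughly $n^{k/2}$ by adapting Peleg's (2007) algorithm for Red-Blue Set Cover. Chlamtáč, Makarychev, and Vakilian (2023) improved the exponent for that covering problem, and for its partial version, from $1/2$ to $1/3$. They also ruled out exponents below $1/4$ under the hypergraph Dense-versus-Random conjecture. That lower bound concerns algorithms that must output a disjunction of the given terms. It does not constrain an algorithm that may choose another form of explanation.

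We study a different resource. Elimination needs only an estimate, for each term, of how often the term holds while $c$ fails. Such estimates are *statistical queries* (Kearns 1998), and elimination can request all of them at once. The improved algorithms first discard some terms or examples and then examine what remains. We ask how much of this adaptivity is necessary.

Several related lower bounds are known. Kasiviswanathan et al. (2011) separated adaptive from non-adaptive statistical queries using masked parities. Daniely and Feldman (2019), Dagan and Feldman (2020), and Edmonds, Nikolov, and Ullman (2020) proved lower bounds for non-interactive learning of natural classes. For agnostic learning of conjunctions to small *additive* error, there are superpolynomial bounds for general statistical queries (Feldman 2012) and exponential bounds for correlational queries (Gollakota, Karmalkar, and Klivans 2020). Diakonikolas, Kane, and Ren (2025) separate these two kinds of query and also study multiplicative approximation. Our one-round bound is close in technique to these works. None of them gives a polynomial lower bound on the blow-up once two rounds of general queries are allowed.

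### Our Results

Fix $k$ and $t$. Consider algorithms that ask polynomially many statistical queries of inverse-polynomial tolerance in $t$ rounds. We obtain the following bounds on their blow-up, omitting polylogarithmic factors.

| Rounds | Lower bound (Corollary 9) | Upper bound |
|---|---|---|
| 1 | $n^{k}$ | $n^{k}$ (Juba 2016) |
| 2 | $n^{2k/5}$ | $n^{k/2}$ (Theorem 12) |
| 3 | $n^{4k/19}$ | $n^{2k/5}$ (Theorem 12) |
| $t\ge2$ | $n^{k/(2(3/2)^t-2)}$ | $n^{k(t-1)/(3t-4)}$ (Theorem 12) |

Thus elimination is optimal for one round, the target $n^{k/3}$ is out of reach in two, and every fixed number of rounds leaves a polynomial blow-up. Improving on any of the lower-bound exponents takes $2^{n^{\Omega(1)}}$ queries or tolerance $2^{-n^{\Omega(1)}}$. A polylogarithmic blow-up takes more than $\log\log n$ rounds.

The lower bounds need no complexity assumption. They hold when the true explanation is a monotone $k$-DNF satisfied by at least a third of the examples, and when the output may be *any* event of positive probability. The algorithms of Theorem 12 output formulas that need not be $k$-DNFs, and these formulas may hold polynomially less often than the true explanation. Juba's improper formulation permits both relaxations.

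The proof wraps the value of $c$ in $t$ layers of randomized encoding, each decoded by disjunctions. A disjunction of disjunctions is again a disjunction, so the explanation stays simple however many layers we add. Each layer has a secret key, and a round of queries can expose at most the next key. The cost of the construction is the growth in the number of attributes from one layer to the next. Section 3 determines this cost, up to logarithmic factors, for encodings of our type.

## 2 Abduction from Statistical Queries

We write an example as a pair $(x,c)$. Here $x\in\{0,1\}^n$ lists the attributes that an explanation may use, and $c$ is the truth value of the condition to be explained. Logarithms are base 2 unless written $\ln$.

**Definition 1 (Exception-tolerant abduction)** *An* instance *with parameters $\mu,\epsilon$ is a distribution $D$ over examples for which some $k$-DNF $h^*$ over $x$ satisfies*
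$$\mu\le\Pr[h^*]\le2\mu\qquad\text{and}\qquad\Pr[\neg c\mid h^*]\le\epsilon .$$
*An algorithm that is given $\mu$ and $\epsilon$ has* blow-up $\alpha$ *if on every instance, with probability at least $2/3$, it outputs $h:\{0,1\}^n\to\{0,1\}$ with $\Pr[h]>0$ and $\Pr[\neg c\mid h]\le\alpha\epsilon$.*

**Definition 2 (Rounds of statistical queries)** *A* statistical query *is a function $\phi$ from examples to $[-1,1]$. An oracle of* tolerance $\tau\in(0,1]$ *may answer it with any number within $\tau$ of $D(\phi)=\mathbb E_D[\phi(x,c)]$. A $(t,q,\tau)$*-algorithm *accesses $D$ only through such an oracle. It asks at most $q$ queries in total, in $t$ rounds. The queries of a round may depend on its coins and on the answers from earlier rounds. It must succeed for every valid oracle.*

### Remarks on the Definitions

Definition 1 asks less of the algorithm than Juba does, which strengthens our lower bounds. It places no restriction on the form of $h$, and only requires the *plausibility* $\Pr[h]$ to be positive. In Juba's notation, our $c$ is a single attribute lying outside the alphabet.

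We call an algorithm *query-efficient* if $q$ and $1/\tau$ are at most polynomial in $n$, $1/\mu$ and $1/\epsilon$. The queries themselves may be arbitrarily hard to evaluate.

### Elimination Takes One Round

Let $N=O(n^k)$ be the number of terms with at most $k$ literals. Ask for $\Pr[T\wedge\neg c]$ for every term $T$, with tolerance $\mu\epsilon$. Output the disjunction of the terms whose answer is at most $3\mu\epsilon$.

Every term of $h^*$ is kept, so the output has plausibility at least $\mu$. Each kept term contributes at most $4\mu\epsilon$ to $\Pr[h\wedge\neg c]$. The blow-up is therefore at most $4N$. This is Theorem 3 of Juba (2016), restated in our notation.

## 3 Sharing Many Secrets with Disjunctions

Distributions on $\{0,1\}^m$ are *$d$-wise indistinguishable* if they have the same marginal on every set of at most $d$ coordinates. Two such distributions can give very different probabilities to the OR of all $m$ bits. This fact underlies approximate inclusion-exclusion (Linial and Nisan 1990) and visual secret sharing (Naor and Shamir 1994; Bogdanov et al. 2016). It lets us hide one bit in a block of about $1/\eta$ bits, up to factors polynomial in $d$, and recover it by an OR with failure probability $\eta$.

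We need to hide $B$ bits and recover all of them. Hiding each bit independently would call for blocks of length about $B/\eta$. By making the blocks fail together, we reduce this to about $\sqrt B/\eta$.

**Theorem 3** *Let $B,d\ge1$ be integers and let $0<\eta\le1/4$. Put*
$$\kappa=\frac{\eta}{128\,d^4\sqrt B},\qquad L=\left\lceil \kappa^{-1}\ln(B/\eta)\right\rceil .$$
*There are distributions $Q_y$, for $y\in\{0,1\}^B$, on strings of $B$ blocks of $L$ bits each, such that:*

1. *all the $Q_y$ are $d$-wise indistinguishable;*
2. *with probability at least $1-2\eta$ under $Q_y$, the OR of block $b$ equals $y_b$ for every $b$.*

The square root is what excludes the target $n^{k/3}$ in two rounds. With independent blocks, the argument of Section 4 would give exponent $k/3$ in place of $2k/5$.

We use two standard inequalities.

**Theorem 4 (Markov; see Borwein and Erdélyi 1995)** *A real polynomial $g$ of degree at most $d$ satisfies $\max_{[0,1]}|g'|\le2d^2\max_{[0,1]}|g|$.*

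**Theorem 5 (O'Donnell 2014, Theorem 9.22)** *A real function $f$ of degree at most $j$ on the Boolean cube satisfies $\|f\|_2\le e^j\|f\|_1$ under the uniform measure.*

**Proof of Theorem 3:** We will choose a random vector $p\in[0,1]^B$ and then set each bit of block $b$ to 1 independently with probability $p_b$. Given $p$, the probability of any pattern on at most $d$ coordinates is a polynomial of degree at most $d$ in $p$. So property 1 holds if the expectation of every such polynomial is independent of $y$.

Let $r$ be uniform in $[0,1]$ and let $u$ be uniform in $\{0,1\}^B$, independently. We claim that for every polynomial $f$ on $\mathbb R^B$ of degree at most $d$, and every $y\in\{0,1\}^B$,
$$|f(\kappa y)-f(0)|\le\eta\;\mathbb E_{r,u}|f(ru)|. \tag{1}$$

Write $f=\sum_{j=0}^d f_j$, where $f_j$ is homogeneous of degree $j$. Fix $u$ and let $g(r)=f(ru)=\sum_j f_j(u)r^j$. Applying Theorem 4 repeatedly gives
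$$|f_j(u)|=|g^{(j)}(0)|/j!\le(2d^2)^j\max_{[0,1]}|g|.$$
Theorem 4 also shows that $|g|$ is at least half its maximum on a subinterval of length $1/(4d^2)$. Hence $\max|g|\le8d^2\,\mathbb E_r|g(r)|$. Averaging over $u$, we obtain
$$\mathbb E_u|f_j(u)|\le8d^2(2d^2)^j\,\mathbb E_{r,u}|f(ru)|.$$

On the Boolean cube, $f_j$ has degree at most $j$, so it has at most $(2B)^j$ nonzero Fourier coefficients. By Cauchy–Schwarz and Theorem 5,
$$|f_j(y)|\le(2B)^{j/2}\|f_j\|_2\le(4\sqrt B)^j\,\mathbb E_u|f_j(u)|.$$
Since $8\kappa d^2\sqrt B=\eta/(16d^2)\le1/2$, these bounds combine to give
$$|f(\kappa y)-f(0)|\le\sum_{j=1}^d\kappa^j|f_j(y)|\le8d^2\sum_{j\ge1}\Big(\frac{\eta}{16d^2}\Big)^j\,\mathbb E|f(ru)|\le\eta\,\mathbb E|f(ru)|.$$
This proves (1).

Now fix $y$. By (1), the map $f\mapsto f(\kappa y)-f(0)$ is a well-defined linear functional of norm at most $\eta$ on the subspace of $L^1$ formed by the functions $(r,u)\mapsto f(ru)$. By the Hahn–Banach theorem there is a function $g_y(r,u)$ with $|g_y|\le1$ such that
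$$f(\kappa y)-f(0)=\eta\,\mathbb E[g_y(r,u)f(ru)]$$
for all $f$ of degree at most $d$. Taking $f=1$ shows that $\mathbb E[g_y]=0$. Thus $1-g_y$ is a probability density for $(r,u)$.

Choose $p$ as follows. With probability $1/(1+\eta)$, put $p=\kappa y$. Otherwise, draw $(r,u)$ with density $1-g_y$ and put $p=ru$. Then
$$(1+\eta)\,\mathbb E[f(p)]=f(\kappa y)+\eta\,\mathbb E[(1-g_y)f(ru)]=f(0)+\eta\,\mathbb E[f(ru)].$$
The right side does not depend on $y$, so property 1 holds.

With probability at least $1-\eta$ we take $p=\kappa y$. In that case every block with $y_b=0$ is all zero. A block with $y_b=1$ is all zero with probability $(1-\kappa)^L\le\eta/B$. A union bound gives property 2. ∎

The dependence on $B$ and $\eta$ is the best possible, apart from the logarithm.

**Theorem 6** *If $d\ge2$ and $\eta\le1/4$, then any family with properties 1 and 2 has block length $L\ge\sqrt B/(8\eta)$.*

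**Proof:** Choose $y$ uniformly and draw a string from $Q_y$. Let $Z_b$ be the number of ones in block $b$, and put $V=\sum_b(2y_b-1)Z_b$. The first and second moments of the $Z_b$, conditioned on $y$, do not depend on $y$. Hence $\mathbb E[V]=0$ and $\mathbb E[V^2]=\sum_b\mathbb E[Z_b^2]$. Evaluating these moments at $y=0$ gives $\mathbb E[V^2]\le2\eta BL^2$.

When decoding succeeds, $V\ge\sum_b y_b$. Success therefore contributes at least $(1-2\eta)B/2\ge B/4$ to $\mathbb E[V]$, and failure must cancel this contribution. By Cauchy–Schwarz, $B/4\le\sqrt{2\eta}\,\sqrt{2\eta BL^2}$. ∎

## 4 Few Rounds Force a Polynomial Blow-Up

Define
$$\gamma_t=\frac1{2(3/2)^t-2},$$
so that $\gamma_1=1$, $\gamma_2=2/5$ and $\gamma_3=4/19$.

**Theorem 7** *There is an absolute constant $C$ such that the following holds. Let $n\ge2$ and $k,t,q\ge1$, let $\tau\in(0,1]$, and suppose that*
$$\lambda=\frac{C\,kt\,\log^4(2q/\tau)\,\log n}{n^{\gamma_t}}\le\frac1{3k}.$$
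*For every $(t,q,\tau)$-algorithm there are a distribution $D$ and a valid oracle for $D$ such that:*

1. *some monotone $k$-DNF $h^*$ has $1/3\le\Pr[h^*]\le2/3$ and $\Pr[\neg c\mid h^*]\le\lambda^k$;*
2. *with probability at least $2/5$, the output $h$ has $\Pr[h]=0$ or $\Pr[\neg c\mid h]\ge1/2$.*

In our distributions $\Pr[c]=1/2$. So the algorithm does no better than the explanation that is always true, although a nearly perfect explanation exists.

Theorem 3 protects a secret against functions of few bits, whereas a statistical query may depend on all the bits. We bridge this gap with the pattern matrix method of Sherstov (2011).

To *mask* a string $z\in\{0,1\}^m$ under a key $\theta\in\{1,2,3,4\}^m$, replace each bit $z_j$ by four bits $(a_j,\neg a_j,b_j,\neg b_j)$. These are chosen uniformly, and independently for each $j$, subject to the condition that the one in position $\theta_j$ equals $z_j$. Write $Q^\theta$ for the distribution obtained by masking a sample from $Q$.

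**Lemma 8 (after Sherstov 2011)** *If $Q$ and $Q'$ are $d$-wise indistinguishable, then for every $\psi:\{0,1\}^{4m}\to[-1,1]$ and a uniformly random key $\theta$,*
$$\mathbb E_\theta\big|Q^\theta(\psi)-Q'^{\,\theta}(\psi)\big|\le2^{(1-d)/2}.$$

**Proof:** Use $\pm1$ notation, and view $\psi$ as a function of the $2m$ variables $a_j,b_j$. For each $j$, the key independently selects a variable $s_j\in\{a_j,b_j\}$ and a sign $w_j$. Masking sets the selected variable to $w_jz_j$ and leaves the other uniform. For $J\subseteq[m]$, let $s(J)=\{s_j:j\in J\}$. Then
$$Q^\theta(\psi)-Q'^{\,\theta}(\psi)=\sum_{J\subseteq[m]}\hat\psi(s(J))\,\Delta_J\prod_{j\in J}w_j,$$
where $\Delta_J$ is the difference between the expectations of $\prod_{j\in J}z_j$ under $Q$ and $Q'$. We have $|\Delta_J|\le2$, and $\Delta_J=0$ when $|J|\le d$.

The mean square over the signs is therefore at most $4\sum_{|J|>d}\hat\psi(s(J))^2$. A fixed set $U$ of variables has the form $s(J)$ with probability at most $2^{-|U|}$. By Parseval's identity, the mean square over the whole key is at most $4\cdot2^{-(d+1)}$. Taking square roots completes the proof. ∎

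**Proof of Theorem 7:**

*Parameters.* Put
$$d=\lceil2\log(q/\tau)\rceil+8,\qquad \xi=2^{(1-d)/2},\qquad W=\Big(\frac n{2k}\Big)^{\gamma_t},\qquad\eta=\frac{1032\,d^4\ln n}{W}.$$
Then $\xi\le\tau/(10q)$. For large enough $C$ we have $3t\eta\le\lambda$. In particular, $\eta\le1/9$ and $1<1/\eta\le W\le n$.

Let $B_0=1$ and $B_{i+1}=4B_iL_i$, where $L_i$ is the block length of Theorem 3 for $(B_i,d,\eta)$. We claim that
$$B_i\le W^{2(3/2)^i-2}\qquad\text{for }0\le i\le t.$$
This holds for $i=0$. If it holds for some $i<t$, then $B_i\le n$ and $\ln(B_i/\eta)\le2\ln n$. Hence
$$B_{i+1}\le516\,d^4B_i^{3/2}\,\frac{\ln(B_i/\eta)}\eta\le W B_i^{3/2}\le W^{2(3/2)^{i+1}-2}.$$
The claim follows, and at $i=t$ it gives $2kB_t\le n$.

*Layers.* A *state* is a list of $2k$ strings of equal length, called *tracks*. For $i=1,\dots,t$, the layer $K_i$ is a randomized map on states whose tracks have length $B_{t-i}$. It replaces each track $y$, independently, by a sample from $Q_y$. It then masks the concatenation of the results under a key $\theta_i$. The output is a state with tracks of length $B_{t-i+1}$.

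Any $d$ coordinates meet each track in at most $d$ places, and the tracks are encoded independently. So before masking, the distributions produced from any two input states are $d$-wise indistinguishable. Let $\mathbf 0$ denote the all-zero state. By Lemma 8, for every input state $Y$ and every $[-1,1]$-valued $\psi$,
$$\mathbb E_{\theta_i}\big|\,\mathbb E\,\psi(K_i(Y))-\mathbb E\,\psi(K_i(\mathbf 0))\,\big|\le\xi. \tag{2}$$

*The distribution.* Choose the keys $\theta=(\theta_1,\dots,\theta_t)$ and a bit $\sigma$ independently and uniformly. They are chosen once and are shared by all examples. An example from $D_{\theta,\sigma}$ is generated as follows.

1. Draw a uniform bit $b$. Form the state whose first $k$ tracks equal $b$ and whose last $k$ tracks equal $1-b$.
2. Apply $K_t$, then $K_{t-1}$, and so on down to $K_1$. Pad the result with zeros to obtain $x\in\{0,1\}^n$.
3. Put $c=b\oplus\sigma$.

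*A good explanation exists.* Fix any $\theta$ and $\sigma$. In a single layer and track, the key identifies the output positions that hold each block of the sample from $Q_y$. With probability at least $1-2\eta$, every input bit of the track equals the OR of its positions.

Composing over the layers, we obtain for each track a fixed monotone disjunction of attributes. It equals the starting bit of that track with probability at least $1-2t\eta$. Given $b$, these events are independent across tracks.

A fixed set of $k$ tracks always starts with the value $c$: the first $k$ if $\sigma=0$, and the last $k$ if $\sigma=1$. Let $h^*$ be the AND of their disjunctions. Multiplying out gives a monotone $k$-DNF. Since $2t\eta\le2\lambda/3$,
$$\frac12\ge\Pr[h^*\wedge c]\ge\frac{(1-2t\eta)^k}2\ge\frac13,\qquad\Pr[h^*\wedge\neg c]\le\frac{(2t\eta)^k}2\le\frac{\lambda^k}3 .$$
This proves part 1 for every $(\theta,\sigma)$.

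*One round exposes one key.* Define a reference distribution $D_i$ as follows. The string $x$ is $K_1(K_2(\cdots K_i(\mathbf 0)))$, padded with zeros, and $c$ is an independent uniform bit. This distribution depends only on $\theta_1,\dots,\theta_i$. We claim that for every fixed choice of $\theta_1,\dots,\theta_{i-1}$ and of a query $\phi$,
$$\mathbb E_{\theta_i,\dots,\theta_t,\sigma}\,\big|D_{\theta,\sigma}(\phi)-D_i(\phi)\big|\le\xi. \tag{3}$$

For $v\in\{0,1\}$, let $\psi_v(Z)$ be the expectation of $\phi(x,v)$ when $x$ is obtained from the state $Z$ by applying $K_{i-1},\dots,K_1$ and padding. These two functions are fixed and take values in $[-1,1]$. Let $Y$ be the input to $K_i$ when an example of $D_{\theta,\sigma}$ is generated. Then
$$D_{\theta,\sigma}(\phi)-D_i(\phi)=\mathbb E_{c,Y}\big[\,\mathbb E\,\psi_c(K_i(Y))-\mathbb E\,\psi_c(K_i(\mathbf 0))\,\big].$$
The joint law of $(c,Y)$ does not depend on $\theta_i$. So (3) follows from (2) and the triangle inequality.

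Consider the *reference run* of the algorithm, in which each query $\phi$ of round $i$ is answered with $D_i(\phi)$. By induction, the queries of round $i$ depend only on the algorithm's coins and on $\theta_1,\dots,\theta_{i-1}$. Condition on these. By (3) and Markov's inequality, each answer of round $i$ differs from $D_{\theta,\sigma}(\phi)$ by more than $\tau$ with probability at most $\xi/\tau$. So with probability at least $1-q\xi/\tau\ge9/10$, every answer in the reference run is valid.

Let the actual oracle answer a query of round $i$ with $D_i(\phi)$ when that answer is valid, and with the true expectation otherwise. With the same coins, the actual run and the reference run coincide with probability at least $9/10$.

*The output fails.* Fix the keys and the coins. The output $h$ of the reference run does not depend on $\sigma$, and neither does the joint law of $(x,b)$. Changing $\sigma$ negates $c$. Therefore, if $\Pr[h]>0$, the values of $\Pr[\neg c\mid h]$ for $\sigma=0$ and $\sigma=1$ sum to 1. At most one of them is below $1/2$.

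It follows that the actual run outputs an $h$ with positive probability and error below $1/2$ with probability at most $1/2+1/10$. This is an average over $(\theta,\sigma)$, so some fixed choice satisfies part 2. ∎

**Corollary 9** *Fix $k$, and let $n$ be sufficiently large.*

1. *For fixed $t$, every query-efficient $t$-round algorithm has blow-up $\Omega(n^{k\gamma_t}/\log^{5k}n)$.*
2. *For fixed $t$ and $0\le\gamma<\gamma_t$, a $(t,q,\tau)$-algorithm with blow-up $O(n^{k\gamma})$ needs $q/\tau\ge2^{n^{\Omega(1)}}$, already for $\mu=1/3$ and some $\epsilon\ge n^{-k}$.*
3. *Every query-efficient algorithm with at most $\log\log n$ rounds has blow-up at least $2^{(\log n)^{0.4}}$.*

**Proof:** Take $\mu=1/3$. By Theorem 7, whenever $\lambda\le1/(3k)$ and $\epsilon\ge\lambda^k$, the blow-up is at least $1/(2\epsilon)$.

For parts 1 and 3, a single polynomial in $n$ bounds $q/\tau$ for all $\epsilon\ge n^{-k}$. Use this polynomial to define $\lambda$, and take $\epsilon=\lambda^k$, which is at least $n^{-k}$. Then $\lambda=O(t\,n^{-\gamma_t}\log^5n)$, which gives part 1. If $t\le\log\log n$, then $\gamma_t\ge\frac12(\log n)^{-0.585}$, which gives part 3.

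For part 2, choose $\gamma<\gamma'<\gamma_t$ and $\epsilon=n^{-k\gamma'}$. If $\log(2q/\tau)\le n^{(\gamma_t-\gamma')/5}$, then $\lambda\le n^{-\gamma'}$. The blow-up is then at least $n^{k\gamma'}/2$, a contradiction. ∎

## 5 Applications and Further Questions

### Agnostic Learning of Disjunctions

Juba took his target from agnostic learning, where the goal is to predict $c$ on all examples. The construction applies to that problem as well.

**Corollary 10** *Under the hypotheses of Theorem 7 with $k=1$, for every $(t,q,\tau)$-algorithm there are a distribution and a valid oracle such that some monotone disjunction has $\Pr[h^*\ne c]\le\lambda$, while the output has $\Pr[h\ne c]\ge1/2$ with probability at least $2/5$.*

**Proof:** For $k=1$, the disjunction $h^*$ in the proof of Theorem 7 differs from $c$ with probability at most $2t\eta\le\lambda$. For fixed keys and $h$, the values of $\Pr[h\ne c]$ for the two choices of $\sigma$ sum to 1. The rest of the proof is unchanged. ∎

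In particular, no query-efficient two-round algorithm matches the approximation factor of about $n^{1/3}$ obtained by Awasthi, Blum, and Sheffet (2010).

### Abduction from Short Reports

Suppose that each example is held by a different party, who sends the reasoner only a short report about it. Such restrictions are known to be closely related to statistical queries (Ben-David and Dichterman 1998). Here a direct argument suffices.

**Theorem 11** *Theorem 7 holds, with $m2^\ell$ in place of $q/\tau$, for algorithms of the following kind. The algorithm draws $m$ independent examples in $t$ batches and sees only an $\ell$-bit report $f(x,c)$ on each. It may choose a different function $f$ for each example, depending on its coins and on the reports from earlier batches.*

**Proof:** In the reference run, draw batch $i$ from $D_i$. The functions used in batch $i$ are then independent of $\theta_i,\dots,\theta_t,\sigma$. Apply (3) to the indicator of each possible report. The expected total variation distance between a report under $D_{\theta,\sigma}$ and under $D_i$ is at most $2^\ell\xi$.

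Couple the actual run with the reference run one report at a time. They differ with probability at most $m2^\ell\xi\le1/10$. The reference output is independent of $\sigma$, so the last step of the proof of Theorem 7 applies. ∎

### What Remains Open

Our bounds determine the exponent only for one round. For two rounds it lies between $2k/5$ and $k/2$, and Theorem 6 shows that shorter blocks in Theorem 3 cannot close this gap. Since $\gamma_t$ tends to zero, we obtain no polynomial lower bound for an unlimited number of rounds. We also obtain none for algorithms that may inspect whole examples freely.

## A Algorithms for Two or More Rounds

We show that a bounded number of rounds suffices to approach the exponent $k/3$. Separating examples by how many terms they satisfy is Peleg's (2007) idea. Passing to short lists of terms follows Awasthi, Blum, and Sheffet (2010) and Chlamtáč, Makarychev, and Vakilian (2023). They build the lists from individual negative examples, and we build them from pairwise statistics.

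**Theorem 12** *For fixed $k$ and $t\ge2$, there is a polynomial-time, query-efficient $t$-round algorithm with blow-up $O(N^{(t-1)/(3t-4)}\log N)$. Its output is efficiently evaluable, need not be a $k$-DNF, and has plausibility $\Omega(\mu/(N^2\log N))$.*

We may assume $\epsilon\le1/2$, since otherwise the constant 1 suffices. For an event $F$, put
$$P(F)=\Pr[F\wedge c],\qquad R(F)=\frac{\Pr[F\wedge\neg c]}{2\mu\epsilon}.$$
Then $P(h^*)\ge\mu/2$ and $R(h^*)\le1$. Let $S$ be the set of terms of $h^*$.

For a set $X$ of terms, let $\#X$ be the number of them that an example satisfies. For an event $E$ and a real $w>0$, let $\mathcal T(X,E,w)$ consist of the event $E\wedge[\#X>w]$ and the events $E\wedge T\wedge[\#X\le w]$ for $T\in X$.

**Lemma 13** *Suppose that $R(T\wedge E)\le a$ for all $T\in X$, and that $P(E\wedge\bigvee(S\cap X))\ge p>0$. Then some $h\in\mathcal T(X,E,w)$ satisfies*
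$$P(h)\ge\frac p{4N}\qquad\text{and}\qquad\frac{R(h)}{P(h)}\le\frac2p\Big(\frac{|X|a}w+w\Big).$$

**Proof:** The first event has $R$-mass at most $|X|a/w$, by Markov's inequality. The events indexed by $T\in S\cap X$ lie inside $h^*$, and an example satisfies at most $w$ of them. Their $R$-masses therefore sum to at most $w$.

Together these at most $2N$ events cover $E\wedge\bigvee(S\cap X)$. Those with $P$-mass at least $p/(4N)$ have total $P$-mass at least $p/2$. One of them has the stated ratio. ∎

**Proof of Theorem 12:** Put $u=t-2$, $\Lambda=N^{1/(3u+2)}$ and $G=\Lambda^{u+1}=N^{(t-1)/(3t-4)}$. Note that $N\Lambda=G^3$ and $N\Lambda^{-u}=G^2$. Let
$$b_j=2\Lambda^{-j},\qquad w_j=Nb_j/G.$$
We use tolerance at most $\mu\epsilon/(4N^2)$. Adding the tolerance to each answer and rescaling gives estimates with $R\le\tilde R\le R+1/(4N^2)$.

*The algorithm.* In round 1, find $X_0=\{T:\tilde R(T)\le2\}$, which contains $S$. Let $E_0$ be the event that is always true. Then, for $j=0,\dots,u-1$:

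1. Put $H_j=E_j\wedge[\#X_j>w_j]$ and $E_{j+1}=E_j\wedge\neg H_j$.
2. In round $j+2$, obtain $\tilde R(T\wedge T'\wedge E_{j+1})$ for all $T,T'\in X_j$.
3. Put $X_{j+1}=\{T\in X_j:\tilde R(T\wedge E_{j+1})\le b_{j+1}\}$.
4. Divide $X_j\setminus X_{j+1}$ into *buckets*, according to the power of two $a$ with $a/2<\tilde R(T\wedge E_{j+1})\le a$.
5. For each bucket $Y$, each $T\in Y$ and each threshold $v$, form the *list* $Z=\{T'\in Y:\tilde R(T\wedge T'\wedge E_{j+1})\ge v\}$.

Throughout, $R(T\wedge E_j)\le b_j$ for $T\in X_j$. Each bucket has $a>b_{j+1}\ge2/N$. Each step produces $O(\log N)$ buckets and $O(N^2)$ distinct lists.

The *candidates* are the events $H_j$, the members of $\mathcal T(X_u,E_u,G)$, and the members of $\mathcal T(Z,E_{j+1},\sqrt{w_ja})$ for each list $Z$, with its own $j$ and $a$. The last round estimates $\Pr[h\wedge c]$ and $\Pr[h\wedge\neg c]$ for every candidate $h$.

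*A good candidate exists.* The event $h^*$ is covered by $O(\log N)$ events of three kinds: the $H_j$, the event $E_u\wedge\bigvee(S\cap X_u)$, and the events $E_{j+1}\wedge\bigvee(S\cap Y)$ for the buckets $Y$ of step $j$. Let $p$ be $\mu/2$ divided by their number. One of them has $P$-mass at least $p$. We show that in each case some candidate satisfies
$$P(h)\ge\beta:=\frac p{96N^2},\qquad\frac{R(h)}{P(h)}\le\frac{96G}p. \tag{4}$$

For the first kind, $R(H_j)\le Nb_j/w_j=G$, so $H_j$ itself will do. For the second kind, apply Lemma 13 and note that $Nb_u/G+G=3G$.

For the third kind, write $E=E_{j+1}$, $w=w_j$ and $M_{TT'}=R(T\wedge T'\wedge E)$. Let $\tilde M_{TT'}$ be the corresponding estimate. At most $w$ terms of $Y$ hold on any example in $E$, and $w\ge1$. So for $T\in Y$,
$$a/4\le M_{TT}\le a,\qquad\sum_{T'\in Y}\tilde M_{TT'}\le wa+\frac1{4N}\le2wa.$$

Assign each example in $c\wedge E\wedge\bigvee(S\cap Y)$ to one term of $S\cap Y$ that it satisfies. Let $p_T$ be the probability assigned to $T$, and put $p'=\sum_Tp_T\ge p$. The function $\sum_Tp_T\mathbf 1[T\wedge E]$ vanishes outside $h^*$, and $R(h^*)\le1$. By Cauchy–Schwarz,
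$$\sum_{T,T'}p_Tp_{T'}M_{TT'}\ge\Big(\sum_Tp_TM_{TT}\Big)^2\ge(p'a/4)^2.$$

Choose $T$ with probability $p_T/p'$, choose $v$ uniformly in $[0,a]$, and let $Z$ be the resulting list. Given $T$, a term $T'\in Y$ belongs to $Z$ with probability between $M_{TT'}/a$ and $\tilde M_{TT'}/a$. Hence
$$\mathbb E|Z|\le2w\qquad\text{and}\qquad\mathbb E\sum_{T'\in Z}p_{T'}\ge pa/16.$$
Some list therefore satisfies
$$\sum_{T'\in Z}p_{T'}\ge\frac{pa}{48}\Big(1+\frac{|Z|}w\Big).$$
Apply Lemma 13 to this list with threshold $\sqrt{wa}$. It gives a candidate with $P(h)\ge pa/(192N)\ge\beta$ and $R(h)/P(h)\le96\sqrt{w/a}/p$. Since $w/a\le N\Lambda/G=G^2$, this proves (4).

*Selection.* Use tolerance at most $\epsilon\beta/4$ in the last round. Among the candidates whose estimate of $\Pr[h\wedge c]$ is at least $3\beta/4$, output the one that minimizes the estimated ratio of $\Pr[h\wedge\neg c]$ to $\Pr[h\wedge c]$.

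The candidate in (4) qualifies, and its estimated ratio is $O(\mu\epsilon G/p)=O(\epsilon G\log N)$. The output therefore has $P(h)\ge\beta/2$ and error $O(\epsilon G\log N)$. ∎

## References

Awasthi, P.; Blum, A.; and Sheffet, O. 2010. Improved guarantees for agnostic learning of disjunctions. In *Proc. 23rd COLT*, 359–367.

Ben-David, S., and Dichterman, E. 1998. Learning with restricted focus of attention. *J. Comput. Syst. Sci.* 56(3):277–298.

Bogdanov, A.; Ishai, Y.; Viola, E.; and Williamson, C. 2016. Bounded indistinguishability and the complexity of recovering secrets. In *Proc. CRYPTO*.

Borwein, P., and Erdélyi, T. 1995. *Polynomials and Polynomial Inequalities*. Springer.

Chlamtáč, E.; Makarychev, Y.; and Vakilian, A. 2023. Approximating Red-Blue Set Cover and Minimum Monotone Satisfying Assignment. arXiv:2302.00213.

Dagan, Y., and Feldman, V. 2020. Interaction is necessary for distributed learning with privacy or communication constraints. In *Proc. 52nd STOC*.

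Daniely, A., and Feldman, V. 2019. Locally private learning without interaction requires separation. In *Proc. NeurIPS*.

Diakonikolas, I.; Kane, D. M.; and Ren, L. 2025. Faster algorithms for agnostically learning disjunctions and their implications. In *Proc. 38th COLT*.

Edmonds, A.; Nikolov, A.; and Ullman, J. 2020. The power of factorization mechanisms in local and central differential privacy. In *Proc. 52nd STOC*.

Feldman, V. 2012. A complete characterization of statistical query learning with applications to evolvability. *J. Comput. Syst. Sci.* 78(5):1444–1459.

Gollakota, A.; Karmalkar, S.; and Klivans, A. 2020. The polynomial method is universal for distribution-free correlational SQ learning. arXiv:2010.11925.

Juba, B. 2016. Learning abductive reasoning using random examples. In *Proc. 30th AAAI*.

Kasiviswanathan, S. P.; Lee, H. K.; Nissim, K.; Raskhodnikova, S.; and Smith, A. 2011. What can we learn privately? *SIAM J. Comput.* 40(3):793–826.

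Kearns, M. 1998. Efficient noise-tolerant learning from statistical queries. *J. ACM* 45(6):983–1006.

Linial, N., and Nisan, N. 1990. Approximate inclusion-exclusion. *Combinatorica* 10(4):349–365.

Naor, M., and Shamir, A. 1994. Visual cryptography. In *Proc. EUROCRYPT*.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Peleg, D. 2007. Approximation algorithms for the Label-Cover$_{\mathrm{MAX}}$ and Red-Blue Set Cover problems. *J. Discrete Algorithms* 5(1):55–64.

Sherstov, A. A. 2011. The pattern matrix method. *SIAM J. Comput.* 40(6):1969–2000.

Zhang, M.; Mathew, T.; and Juba, B. 2017. An improved algorithm for learning to perform exception-tolerant abduction. In *Proc. 31st AAAI*.
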